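# Rigidity of strong Blackwell optimality for controlled diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one policy of a controlled diffusion can be optimal for all small discount rates, as in Blackwell's theorem for finite models. The diffusion is uniformly elliptic, is controlled through its drift with a compact control set, and satisfies a Lyapunov condition. With finitely many actions having distinct drifts, and a generic reward, such a policy must be constant. In dimension at least two, if the Hamiltonian has no two-dimensional flat pieces, the reward of such a policy is either a constant plus an eigenfunction or, locally on a dense open set, a function of an isoparametric function. For the identity diffusion matrix the second case means global planar, spherical, or cylindrical symmetry. If, moreover, the reward is a $C^3$ function of the state with isolated critical points, we obtain a necessary and sufficient condition on the data, and the policy is then optimal for every horizon. If the reward and the diffusion matrix are also analytic, optimality for three discount rates implies optimality for all of them. So does strong 3-discount optimality, under an interior ball condition on the drifts. In neither statement can three be replaced by two.

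*Keywords:* Controlled diffusions; strong Blackwell optimality; sensitive discount optimality; Laurent series; isoparametric functions

2020 Mathematics Subject Classification: Primary 93E20; 60J60. Secondary 35N25

## 1. Introduction

The policy that maximizes a discounted reward usually depends on the discount rate $\alpha$, a parameter that is seldom known exactly. Blackwell [3] showed that, with finitely many states and actions, this dependence disappears near zero: one policy is optimal for every sufficiently small $\alpha$. This property is now called *strong Blackwell optimality*. Veinott [20] showed that it can be recognized from finitely many terms of the Laurent series of the discounted reward, their number being controlled by the number of states. In this paper we study what remains of these two theorems for the system
$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t))\,dB(t),\qquad x(0)=x\in\mathbb R^n .$$

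Blackwell's theorem can fail in countable models [15] and in robust models [8]. The theory for infinite state spaces therefore uses a weaker notion, in which the threshold for $\alpha$ depends on the initial state and on the competing policy; see [5] and [9]. Puterman [18] studied sensitive discount criteria for diffusions on a compact interval. Jasso-Fuentes and Hernández-Lerma [11], whose paper is our starting point, obtained Blackwell optimal policies in the weaker sense on $\mathbb R^n$, through an infinite sequence of nested control problems. In [12] they studied *strong* $m$-discount optimality, which compares a policy with the optimal value itself, for $m=-1,0$. We know of no earlier characterization of strong Blackwell optimality for diffusions, or of strong $m$-discount optimality with $m\ge1$. There are, however, positive examples. In the symmetric problems of Beneš [2] and of Ikeda and Watanabe [10], one feedback is optimal for every horizon.

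We show that such examples are exceptional and, for a large class of systems, we describe their structure. All our results assume uniform ellipticity, a compact control set, and a Lyapunov condition (Assumption 2.1).

- For arbitrary compact control sets there are two obstructions. If the reward is $r_0(x)-\ell(u)$ and the drift satisfies a mild differentiability condition, a strong Blackwell optimal policy pays the same cost $\ell$ at almost every state (Theorem 4.1). For finitely many actions with distinct drifts and a generic reward, it never changes action (Theorem 4.2).
- Let $n\ge2$ and suppose that the Hamiltonian is affine on no triangle. This holds, for instance, for an additive control in a smooth convex body and a reward that is $C^1$ in the control. Then strong Blackwell optimality forces an eigenfunction structure or an isoparametric structure (Theorem 5.1).
- Suppose also that the reward is a $C^3$ function of the state with isolated critical points. Then strong Blackwell optimality is equivalent to an explicit condition on the data, and to optimality at every time. For an analytic reward and diffusion matrix, it is equivalent to optimality for three rates and, under an interior ball condition, to strong 3-discount optimality (Theorem 6.1). This is a counterpart of Veinott's theorem with a sharp bound that does not depend on $n$.

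The alternative between eigenfunctions and isoparametric functions is known for solutions of the heat equation whose level surfaces do not move; see Sakaguchi [19] and Magnanini and Marini [14]. The elimination by a Wronskian that we use comes from that literature, and our study of critical sets is guided by Wang [21]. In our problem the drift is unknown and only measurable, the symmetry has to be continued through critical points without analyticity, and in Theorem 6.1 only three functions are known to share their level sets.

Section 2 introduces the model, and Section 3 studies the dependence on $\alpha$. Sections 4, 5, and 6 contain the three groups of results above. Section 7 gives examples, including the linear system of [11], and Section 8 concludes.

We call two vectors *parallel* if they are linearly dependent. A *chart* for a $C^2$ function $\rho$ is a coordinate box in which $\rho$ is one of the coordinates. In a chart, a locally Lipschitz function whose gradient is almost everywhere (a.e.) parallel to $\nabla\rho$ is a function of $\rho$.

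## 2. Model definition and optimality criteria

An *admissible control* is a progressively measurable process $u(\cdot)$ with values in a set $U$, defined on a filtered space carrying the Brownian motion $B$. We write $\mathbb F$ for the set of *stationary policies*, that is, Borel maps $f:\mathbb R^n\to U$. The reward rate is $r(x,u)$. Put $a=\sigma\sigma^\top$ and
$$L^u\varphi=\tfrac12\operatorname{tr}(a\nabla^2\varphi)+b(\cdot,u)\cdot\nabla\varphi,\qquad \Gamma(\varphi)=\tfrac12\,a\nabla\varphi\cdot\nabla\varphi .$$
For $f\in\mathbb F$, the symbols $L^f$, $b_f$, and $r_f$ mean that $u=f(x)$. We often use the chain rule
$$L^u\Phi(\rho)=\Phi'(\rho)L^u\rho+\Phi''(\rho)\Gamma(\rho).$$

The following assumption is in force throughout.

**Assumption 2.1.** (a) *$U$ is a compact subset of a Euclidean space, $b$ is continuous, $b(\cdot,u)$ and $\sigma$ are Lipschitz uniformly in $u$, and $a$ is uniformly positive definite.*

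(b) *There are $w\in C^2(\mathbb R^n)$, with $w\ge1$ and $w(x)\to\infty$ as $|x|\to\infty$, and constants $c,d>0$ such that $L^uw\le-cw+d$ for all $u$.*

(c) *$r$ is continuous and locally Lipschitz in $x$ uniformly in $u$, and $\max_u|r(x,u)|=o(w(x))$ as $|x|\to\infty$.*

These are the hypotheses of [11], except that we ask for $o(w)$ in place of $O(w)$ and do not need ergodicity to be uniform in the policy.

### 2.1. Ergodicity and linear equations

Let $O_w$ be the Banach space of locally bounded Borel functions that are $o(w)$, with norm $\|v\|_w=\sup|v|/w$. Let $\mathcal W$ consist of the continuous functions in $O_w$ that belong to $W^{2,p}_{\rm loc}$ for all $p<\infty$. For every admissible control and stopping time $\tau$,
$$\mathrm E_x w(x(t))\le e^{-ct}w(x)+d/c,\qquad \mathrm E_x w(x(t\wedge\tau))\le w(x)+td. \tag{2.1}$$
Hence, for $v\in O_w$ and fixed $t$, the variables $v(x(t\wedge\tau))$ are uniformly integrable. This justifies each use of the Itô–Krylov formula below.

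We use the following standard facts; see [1], [7], [13], and [16]. They pass from bounded data to $O_w$ by truncation and (2.1).

Each $f\in\mathbb F$ defines a strong Feller diffusion, whose law is unchanged if $f$ is altered on a null set. Its transition probabilities and its invariant probability $\mu_f$ are equivalent to Lebesgue measure. Its semigroup satisfies
$$\|P^f_tv-\mu_f(v)\|_w\le C_fe^{-\delta_ft}\|v\|_w \tag{2.2}$$
with $\delta_f>0$. For $v\in O_w$, the function $P_t^fv(x)$ is a continuous strong solution of $\partial_tz=L^fz$ for $t>0$. The resolvent $R^f_\alpha v=\int_0^\infty e^{-\alpha t}P^f_tv\,dt$ is the unique solution in $\mathcal W$ of $(\alpha-L^f)\varphi=v$.

Fix $p>n$, so that $W^{2,p}$ of a ball embeds compactly in $C^1$. If $L$ has diffusion matrix $a$ and a Borel drift bounded pointwise by $\max_u|b(\cdot,u)|$, then
$$\|\varphi\|_{W^{2,p}(B_R)}\le C_R\big(\|\varphi\|_{L^\infty(B_{2R})}+\|L\varphi\|_{L^\infty(B_{2R})}\big). \tag{2.3}$$

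### 2.2. Optimization problems

Let $V_\alpha(\cdot,f)=R^f_\alpha r_f$. Let $V^*_\alpha(x)$ be the supremum of $\mathrm E_x\int_0^\infty e^{-\alpha t}r(x(t),u(t))\,dt$ over all admissible controls. We call $f$ *$\alpha$-optimal* if $V_\alpha(\cdot,f)=V_\alpha^*$. The Hamiltonian is
$$H(x,p)=\max_{u\in U}\,[r(x,u)+b(x,u)\cdot p].$$
The value $V_\alpha^*$ belongs to $C^2$, and it is the unique solution in $\mathcal W$ of the Hamilton–Jacobi–Bellman equation
$$\alpha V=\tfrac12\operatorname{tr}(a\nabla^2V)+H(x,\nabla V). \tag{2.4}$$
A policy is $\alpha$-optimal if and only if it attains the maximum in (2.4) a.e.; see [1, Chapter 3].

**Definition 2.1.** A policy $f\in\mathbb F$ is *strong Blackwell optimal* if it is $\alpha$-optimal for all $\alpha$ in some interval $J=(0,\alpha^*)$. It is *strong $m$-discount optimal* if
$$\lim_{\alpha\downarrow0}\alpha^{-m}[V^*_\alpha(x)-V_\alpha(x,f)]=0\qquad\text{for all }x.$$

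## 3. Dependence on the discount rate

When $f$ is fixed we write $V_\alpha=V_\alpha(\cdot,f)$. The first lemma transfers information from small rates to $\alpha=\infty$, where the value vanishes.

**Lemma 3.1.** *Let $f\in\mathbb F$, and let $G$ be a ball.*

(a) *The map $\alpha\mapsto V_\alpha\in W^{2,p}(G)$ is holomorphic for $\operatorname{Re}\alpha>0$, and $|V_\alpha(x)|\le Cw(x)/\operatorname{Re}\alpha$.*

(b) *If a closed affine subspace of $W^{2,p}(G)$ contains $V_\alpha$ for all $\alpha$ in an open interval, then it contains $V_\alpha$ for all $\alpha>0$, and it contains $0$.*

(c) *Let $g=\mu_f(r_f)$. For small $\alpha$ we have $V_\alpha=g/\alpha+\sum_{j\ge0}(-\alpha)^j\varphi_j$ in $W^{2,p}(G)$, where $\varphi_j\in\mathcal W$, $-L^f\varphi_0=r_f-g$, and $-L^f\varphi_j=\varphi_{j-1}$ for $j\geq1$.*

*Proof.* In $O_w$, the holomorphy and the bound follow from (2.1). The Laurent series follows from (2.2), as in [11, Theorem 3.1]. By (2.3), $R_1^f$ is bounded from $O_w$ to $W^{2,p}(G)$. The identity
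$$V_\alpha-g/\alpha=R^f_1\big[r_f-g+(1-\alpha)(V_\alpha-g/\alpha)\big]$$
therefore gives (a) and (c).

As $\alpha\to+\infty$, we have $V_\alpha\to0$ locally uniformly, while $L^fV_\alpha=\alpha V_\alpha-r_f$ stays locally bounded. By (2.3),
$$V_\alpha\rightharpoonup0\ \text{ in }W^{2,p}(G),\qquad\text{and hence}\qquad \alpha V_\alpha\rightharpoonup r_f\ \text{ in }L^p(G). \tag{3.1}$$
A closed affine subspace is an intersection of closed hyperplanes, so (b) follows from the identity theorem and (3.1). ∎

**Lemma 3.2.** *Let $J\subset(0,\infty)$. Some $f\in\mathbb F$ is $\alpha$-optimal for all $\alpha\in J$ if and only if, at every $x$, one action attains $H(x,\nabla V^*_\alpha(x))$ for all $\alpha\in J$. Any such $f$ can be altered on a null set so that it selects such an action at every $x$. Moreover, $H(x,\cdot)$ is then affine on the convex hull of $\{\nabla V^*_\alpha(x):\alpha\in J\}$.*

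*Proof.* The pairs $(x,u)$ such that $u$ is a common maximizer at $x$ form a closed set. Its projection on $\mathbb R^n$ is closed because $U$ is compact. Suppose that $f$ is optimal on $J$. Using a countable dense subset of $J$ and Lemma 3.1(a), we see that $f(x)$ is a common maximizer for a.e. $x$. The projection is thus all of $\mathbb R^n$. Measurable selection gives the alteration of $f$, and also the converse. Finally, a convex function that agrees with an affine minorant on a set agrees with it on the convex hull. ∎

We always make this alteration.

**Lemma 3.3.** *For every ball $E$ and every $x$ there is $c_0>0$ such that, for all small $\alpha$ and all admissible controls,*
$$\mathrm E_x\int_0^\infty e^{-\alpha t}1_E(x(t))\,dt\ge c_0/\alpha .$$

*Proof.* Put the origin at the center of $E$. By (2.1) there is $R$ such that the expected discounted time in $B_R$ is at least $1/(2\alpha)$, for all small $\alpha$ and all controls. Let $q=(4R^2-|x|^2)^+$ and $\chi=q^N$, with $N\geq 3$. Then
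$$L^u\chi=Nq^{N-2}\big[2(N-1)\,x\cdot ax-q(\operatorname{tr}a+2b\cdot x)\big].$$
For large $N$ this gives $L^u\chi\ge c_11_{B_R}-c_21_E$ with $c_1,c_2>0$. By Itô's formula, the expected discounted integral of $L^u\chi$ is at most $\sup\chi$. The claim follows. ∎

**Remark 3.1.** Nothing is lost by defining strong Blackwell optimality only for stationary policies. Suppose that an admissible control is optimal from one initial state for all $\alpha\in(0,\alpha^*)$. By Itô's formula, for a.e. $(t,\omega)$ it is a common maximizer for all rational $\alpha<\alpha^*$. By Lemma 3.3, the closed set of states admitting a common maximizer is dense. Lemma 3.2 and continuity of discounted rewards in $\alpha$ then give a strong Blackwell optimal $f\in\mathbb F$.

## 4. Two obstructions for arbitrary control sets

The first result says that a strong Blackwell optimal policy cannot vary its action so as to trade present reward for future reward.

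**Theorem 4.1.** *Suppose that, for a.e. $x$, all the maps $b(\cdot,u)$ and $r(\cdot,u)$, $u\in U$, are differentiable at $x$. If $f$ is strong Blackwell optimal, then*
$$\nabla r_f=(\nabla_xr)(\cdot,f(\cdot))$$
*in the sense of distributions. In particular, if $r(x,u)=r_0(x)-\ell(u)$, then $\ell\circ f$ is a.e. constant.*

By Rademacher's theorem the hypothesis holds whenever $U$ is countable. It also holds when $b$ is affine in $u$ and $r=r_0-\ell$.

*Proof.* For $\alpha\in J$, the function $z_\alpha=H(\cdot,\nabla V_\alpha)=r_f+b_f\cdot\nabla V_\alpha$ is locally Lipschitz. For each $x$, the function
$$y\mapsto r(y,f(x))+b(y,f(x))\cdot\nabla V_\alpha(y)$$
touches $z_\alpha$ from below at $x$. Their gradients agree when both exist, so
$$\nabla(r_f+b_f\cdot\nabla V_\alpha)=(\nabla_xr)(\cdot,f)+(D_xb)(\cdot,f)^\top\nabla V_\alpha+\nabla^2V_\alpha\,b_f$$
in distributions. On each ball this is a closed affine condition on $V_\alpha\in W^{2,p}$. By Lemma 3.1(b), it holds with $0$ in place of $V_\alpha$. ∎

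The next theorem also applies when control is costless. Let $\mathcal X$ be the separable Banach space of $C^1$ functions that vanish at infinity together with their gradients. For $\psi\in\mathcal X$, let $V^\psi_\alpha$ be the optimal value for the reward $r(x,u)+\psi(x)$.

**Theorem 4.2.** *There is a residual set of $\psi\in\mathcal X$ with the following property. If $f$ is strong Blackwell optimal for $r+\psi$, then, for all small rational $\alpha$ and all $x$, the function $H(x,\cdot)$ is affine near $\nabla V_\alpha^\psi(x)$. In particular, if $U$ is finite and $b(x,\cdot)$ is injective for every $x$, then $f$ is a.e. constant.*

*Proof.* Fix distinct positive rationals $\alpha,\beta$, and let $\gamma\in\{\alpha,\beta\}$. Let $\mathcal S$ be the set of $\psi$ for which some policy is both $\alpha$- and $\beta$-optimal. We have $|V^\psi_\gamma-V^{\psi'}_\gamma|\le\|\psi-\psi'\|_\infty/\gamma$. Subtracting the equations (2.4) and using (2.3), we see that $\psi\mapsto V_\gamma^\psi$ is Lipschitz into each $W^{2,p}(B_R)$. By Lemma 3.2, $\mathcal S$ is closed, so its boundary is nowhere dense.

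The functions $\psi\mapsto V_\gamma^\psi(y)$ are convex and continuous. By Mazur's theorem [17], outside a meager set they are Gâteaux differentiable for both values of $\gamma$ and all $y\in\mathbb Q^n$. Take such a $\psi$ in the interior of $\mathcal S$. Since there are countably many pairs $(\alpha,\beta)$, it suffices to show that $H(x,\cdot)$ is affine near $\nabla V^\psi_\alpha(x)$ for every $x$.

Let $f$ be optimal for both rates. Since $V_\gamma^{\psi+t\eta}\ge V^\psi_\gamma+tR^f_\gamma\eta$ for all real $t$, the derivative in the direction $\eta$ is $R_\gamma^f\eta(y)$. By the Lipschitz bound and compactness, the difference quotients converge in $C^1_{\rm loc}$. Fix $x$. The Lipschitz map
$$\Xi(\psi')=\big(\nabla V^{\psi'}_\alpha(x),\nabla V^{\psi'}_\beta(x)\big)$$
thus has the Gâteaux derivative $\Lambda\eta=(\nabla R^f_\alpha\eta(x),\nabla R_\beta^f\eta(x))$ at $\psi$.

We claim that $\Lambda$ is onto $\mathbb R^{2n}$. Suppose that
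$$e\cdot\nabla R^f_\alpha\eta(x)+e'\cdot\nabla R^f_\beta\eta(x)=0\qquad\text{for all }\eta\in\mathcal X.$$
By (2.3), such an identity survives bounded pointwise limits, so it holds for all bounded Borel $\eta$. Taking $\eta=(\beta-L^f)\chi$ with $\chi\in C_c^\infty$ gives
$$(e+e')\cdot\nabla\chi(x)=(\alpha-\beta)\,e\cdot\nabla R^f_\alpha\chi(x).$$
The right side is $O(\|\chi\|_\infty)$, so $e+e'=0$. Then $e\cdot\nabla R_\alpha^f\eta(x)=0$ for $\eta\in C_c^\infty$, and hence for bounded Borel $\eta$. Taking $\eta=(\alpha-L^f)\chi$ gives $e=0$. This proves the claim.

Restrict $\Xi(\psi+\cdot)$ to a $2n$-dimensional subspace on which $\Lambda$ is bijective. Being Lipschitz, the restriction is Fréchet differentiable at $0$. By Brouwer's theorem, $\Xi(\mathcal S)$ contains a product $N\times N'$ of balls centered at $\Xi(\psi)$. Every $p\in N$ and $q\in N'$ therefore have a common maximizer $u$, and $b(x,u)$ is a subgradient of $H(x,\cdot)$ at both points. Choose $q\in N'$ at which $H(x,\cdot)$ is differentiable. Its gradient there is a subgradient at every $p\in N$, so $H(x,\cdot)$ is affine on $N$.

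In the finite case, all maximizers at $\nabla V_\alpha^\psi(x)$ now have the same drift, so the maximizer is unique. Its graph is closed, so it is continuous in $x$, and hence constant. ∎

## 5. The structure of strong Blackwell optimal policies

We now describe the exceptional systems, under a condition that excludes corners of the control set.

**Assumption 5.1.** *We have $n\ge2$, and for no $x$ is $H(x,\cdot)$ affine on a nondegenerate triangle.*

For example, let $b(x,u)=b_0(x)+u$, let $U\subset\mathbb R^n$ be a convex body with $C^1$ boundary, and let $r$ be $C^1$ in $u$. If $H(x,\cdot)$ is affine on a triangle, a maximizer $u$ at the barycenter is a maximizer at each point $p$ of the triangle. Then $p+\nabla_ur(x,u)$ lies in the normal cone of $U$ at $u$, which is a ray or a point. So the triangle is degenerate.

**Theorem 5.1.** *Let Assumption 5.1 hold, and let $f$ be strong Blackwell optimal. Then at least one of the following holds.*

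(E) *There are $g\in\mathbb R$, $\lambda>0$, and $\varphi\in\mathcal W$, possibly zero, such that $r_f=g+\varphi$ and $L^f\varphi=-\lambda\varphi$ a.e.*

(I) *The open set $\Omega=\{x:\nabla V_\alpha(x)\ne0\text{ for some }\alpha>0\}$ is dense. Near each of its points there is a $C^2$ function $\rho$, with $\nabla\rho\neq0$, such that $\Gamma(\rho)$, $L^f\rho$, $r_f$, and all the $V_\alpha$ are functions of $\rho$.*

*Suppose in addition that $a$ is the identity matrix and that* (E) *fails. Then there is a single function $\rho$ such that $L^f\rho$, $r_f$, and all the $V_\alpha$ are a.e. functions of $\rho$ on $\mathbb R^n$. It is either a nonzero linear form or the distance to an affine subspace of dimension at most $n-2$.*

A function $\rho$ for which $\Gamma(\rho)$ and $L^f\rho$ depend only on $\rho$ is called *isoparametric*. The condition says that $\rho(x(t))$ is locally a one-dimensional diffusion. Any constant $a$ reduces to the identity by a linear change of variables.

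We first show that a local degeneracy implies (E) on the whole space.

**Lemma 5.1.** *Let $f\in\mathbb F$. Suppose that, on some ball $G$, the functions $1$ and $V_\alpha$, $\alpha>0$, span a space $\mathcal E$ of dimension at most two. Then* (E) *holds.*

*Proof.* By (3.1), $r_f$ agrees a.e. on $G$ with an element of $\mathcal E$. Since $L^fV_\alpha=\alpha V_\alpha-r_f$, the operator $L^f$ maps $\mathcal E$ into itself. It annihilates constants, so $L^f(L^f+\lambda)=0$ on $\mathcal E$ for some real $\lambda$. For large $\alpha$ we have $V_\alpha=(\alpha-L^f|_{\mathcal E})^{-1}r_f$ on $G$. Uniqueness of Laplace transforms shows that $v(t,x)=P_t^fr_f(x)$ satisfies $v_{tt}+\lambda v_t=0$ for $x\in G$ and $t>0$.

For $\eta\in C_c^\infty(0,\infty)$, put
$$z(t,x)=\int v(t+s,x)\,(\eta''(s)-\lambda\eta'(s))\,ds .$$
This solves $\partial_tz=L^fz$ and vanishes on $(0,\infty)\times G$. We use space-like unique continuation [6]: for a parabolic equation with locally Lipschitz, locally uniformly elliptic leading coefficients and locally bounded lower-order coefficients, a strong solution that vanishes on a ball at some time vanishes on the whole connected time slice. Thus $z\equiv0$.

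Consequently $v_{tt}+\lambda v_t=0$ for every $x$. By (2.2), $v(t,x)\to g=\mu_f(r_f)$. So $v=g+e^{-\lambda t}\varphi(x)$, where either $\lambda>0$ or $\varphi=0$; in the latter case take $\lambda=1$. Hence $V_\alpha=g/\alpha+\varphi/(\alpha+\lambda)$. Substitution in $(\alpha-L^f)V_\alpha=r_f$ gives (E). ∎

*Proof of Theorem 5.1.* Assume that (E) fails.

*Step 1: the gradients are parallel.* By Lemma 3.2 and Assumption 5.1, for each $x$ the vectors $\nabla V_\alpha(x)$, $\alpha\in J$, lie on a line. By Lemma 3.1(b), this line contains $0$ and all $\nabla V_\alpha(x)$, $\alpha>0$. So these gradients are pairwise parallel. The same lemma shows that $\Omega$ is unchanged if we restrict $\alpha$ to $J$. By Lemma 5.1, $\Omega$ is dense.

*Step 2: proof of* (I). Near a point of $\Omega$, choose $\beta\in J$ with $\nabla V_\beta\ne0$, and take a chart for $\rho=V_\beta$. By Step 1 every $V_\alpha$ is a function of $\rho$. For $\alpha\in J$ write $V_\alpha-V_\beta=\Psi_\alpha(\rho)$, with $\Psi_\alpha\in C^2$. Subtracting the equations for $V_\alpha$ and $V_\beta$ removes the reward:
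$$\Psi_\alpha''(\rho)\Gamma(\rho)+\Psi'_\alpha(\rho)L^f\rho=\alpha\Psi_\alpha(\rho)+(\alpha-\beta)\rho. \tag{5.1}$$
At the given point, $\Psi_\gamma'\ne0$ for some $\gamma\in J$. Otherwise $\nabla V_\alpha$ would be independent of $\alpha$ there, and hence zero by Lemma 3.1(b). Shrink the chart so that $\Psi_\gamma'$ never vanishes.

Eliminating $L^f\rho$ between the equations (5.1) for $\alpha$ and $\gamma$ shows that
$$(\Psi_\alpha''\Psi'_\gamma-\Psi'_\alpha\Psi''_\gamma)(\rho)\,\Gamma(\rho)$$
is a function of $\rho$. Suppose that these Wronskians all vanish on an interval of levels. Then $V_\alpha\in V_\beta+\operatorname{span}\{1,V_\gamma-V_\beta\}$ on a ball, for all $\alpha\in J$. By Lemma 3.1(b), this affine space is linear and contains every $V_\alpha$. Lemma 5.1 then gives (E), a contradiction.

Thus $\Gamma(\rho)$ is constant on each level in a dense set of levels and, by continuity, on every level. Equation (5.1) for $\gamma$ shows that $L^f\rho$ is a function of $\rho$. So is $r_f=\beta\rho-L^f\rho$. This proves (I).

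*Step 3: normal lines.* From now on $a$ is the identity. Let $V=V_\alpha$ with $\alpha\in J$. By Step 2, the vector $\nabla^2V\,\nabla V=\frac12\nabla|\nabla V|^2$ is parallel to $\nabla V$. The integral curves of $\nabla V/|\nabla V|$ are therefore straight:

(S) If $\nabla V(x)$ is a nonzero multiple of $e$, then $\nabla V(x+te)$ remains a multiple of $e$ for as long as it does not vanish.

Let $S$ be a connected component of a nonempty set $\{V_\beta=s,\ \nabla V_\beta\ne0\}$, with $\beta\in J$. Since $|\nabla V_\beta|$ is constant on $S$, this $C^2$ hypersurface is closed in $\mathbb R^n$. Let $\nu$ be its unit normal. Let $\kappa_1\le\dots\le\kappa_{n-1}$ be the eigenvalues of $D\nu$, with orthonormal eigenvectors $e_i$. Fix a closed coordinate disc $S_0\subset S$.

Let $I$ be the largest interval containing $0$ such that $\nabla V_\alpha(y+t\nu(y))$ is a multiple of $\nu(y)$ for all $t\in I$, $y\in S_0$, and $\alpha\in J$. It is closed, and by (S) and Step 1 it contains a neighborhood of $0$. The tangential derivatives of $y+t\nu(y)$ are orthogonal to $\nu(y)$. Hence, for $t\in I$,
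$$V_\alpha(y+t\nu(y))=F_\alpha(t),\qquad \nabla V_\alpha(y+t\nu(y))=F_\alpha'(t)\nu(y),$$
with $F_\alpha$ independent of $y$. Differentiating, we obtain at $y+t\nu(y)$
$$\nabla^2V_\alpha\,\nu=F''_\alpha(t)\nu,\qquad(1+t\kappa_i)\,\nabla^2V_\alpha\,e_i=\kappa_iF'_\alpha(t)e_i. \tag{5.2}$$
Let $Z=\{t\in I:F'_\alpha(t)=0\text{ for all }\alpha\in J\}$. The map $(y,t)\mapsto y+t\nu(y)$ has Jacobian $\prod_i(1+t\kappa_i)$, and $\Omega$ is dense. So $Z$ contains no interval.

*Step 4: if $T\in Z$, then $F_\alpha''(T)\ne0$ for some $\alpha\in J$.* Suppose not. We have $T\neq0$; say $T>0$. Fix $y\in S_0$, and put
$$x_\tau=y+(T-\tau)\nu(y),\qquad h=H(x_0,0),\qquad Y_\alpha(\tau)=V_\alpha(x_\tau)-h/\alpha .$$
Let $k$ be the number of indices with $1+T\kappa_i(y)=0$. For $0<\tau\le\varepsilon$, with $\varepsilon$ small, (5.2) gives
$$\Delta V_\alpha(x_\tau)=Y''_\alpha+(k/\tau+O(1))Y'_\alpha,$$
where the bounded term does not depend on $\alpha$. Since $Y_\alpha'(0)=Y_\alpha''(0)=0$, we get $\Delta V_\alpha(x_0)=0$. Equation (2.4) at $x_0$ then gives $Y_\alpha(0)=0$.

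The policy $f$ is a common maximizer at every point. Along the segment, (2.4) therefore reads
$$Y_\alpha''+(k/\tau+q(\tau))Y'_\alpha=2\alpha Y_\alpha+j(\tau),\qquad \alpha\in J,$$
with bounded Borel functions $q,j$ independent of $\alpha$. Define
$$m(\tau)=\tau^k\exp\int_0^\tau q,\qquad Kv(\tau)=\int_0^\tau\!\!\int_0^s\frac{m(s')}{m(s)}\,v(s')\,ds'\,ds .$$
Then $Y_\alpha=K(2\alpha Y_\alpha+j)$. The kernel is bounded, so $\|K^i\|\le C^i/(2i)!$ in the supremum norm. Thus
$$Y_\alpha(\tau)=\sum_{i\ge0}(2\alpha)^iK^{i+1}j(\tau).$$

For fixed $\tau$, the series is an entire function of $\alpha$, bounded by $C\exp(C|\alpha|^{1/2})$. By Lemma 3.1(a) it equals $V_\alpha(x_\tau)-h/\alpha$ for $\operatorname{Re}\alpha>0$. So it is bounded for $\operatorname{Re}\alpha\ge1$, and it tends to $0$ as $\alpha\to+\infty$. By the Phragmén–Lindelöf theorem it is also bounded for $\operatorname{Re}\alpha\le1$. By Liouville's theorem it is zero. Hence $[T-\varepsilon,T]\subset Z$, contrary to Step 3.

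In particular, $Z$ is discrete.

*Step 5: $I=\mathbb R$.* Suppose that $T=\sup I<\infty$. If $T\notin Z$, then (S), Step 1, and the compactness of $S_0$ extend $I$ beyond $T$. So let $T\in Z$. By Step 4 and (5.2), there are $V=\pm V_\alpha$ and $s>0$ such that
$$\nabla V(x^*)=0,\qquad\nabla^2V(x^*)\nu=s\nu$$
at every point $x^*=y+T\nu$, where $y\in S_0$ and $\nu=\nu(y)$. Choose $\varepsilon>0$, independent of $y$, such that $e\cdot\nabla^2V(x)e>s/2$ whenever $|x-x^*|\le2\varepsilon$ and $|e-\nu|\le\varepsilon$.

As $\delta\downarrow0$, the unit vector $e_\delta$ in the direction of $\nabla V(x^*+\delta\nu)$ tends to $\nu$. For small $\delta$ and $0\le t\le\varepsilon$ we have
$$e_\delta\cdot\nabla V(x^*+\delta\nu+te_\delta)>st/2 .$$
By (S), this gradient is a multiple of $e_\delta$. Letting $\delta\downarrow0$, we find that $\nabla V(x^*+t\nu)$ is a nonzero multiple of $\nu$ for $0<t\le\varepsilon$. By Step 1, $T+\varepsilon\in I$, a contradiction. The left endpoint is treated in the same way.

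*Step 6: conclusion.* If $\kappa_i(y)\ne0$, then (5.2) shows that $-1/\kappa_i(y)\in Z$. Each $\kappa_i$ is thus continuous with countably many values on $S_0$. It is constant on $S_0$, and therefore on $S$. In particular $S$ has constant mean curvature and is smooth.

By the theorem of Levi-Civita and Segre (see [4, Chapter 3]), a connected hypersurface of $\mathbb R^n$ with constant principal curvatures is an open part of a hyperplane, a sphere, or a spherical cylinder. Being closed, $S$ is the whole of it. Its normal lines cover $\mathbb R^n$, and $V_\alpha(y+t\nu(y))$ is independent of $y\in S$. Hence the $V_\alpha$, $\alpha\in J$, are functions of a $\rho$ of the stated form.

Lemma 3.1(b) extends this to all $\alpha>0$, and (3.1) extends it to $r_f$. Since $Z$ is discrete, at almost every level some $V_\alpha$, $\alpha\in J$, has nonzero gradient. Its equation shows that $L^f\rho$ is a.e. a function of $\rho$. ∎

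## 6. Three discount rates and strong 3-discount optimality

For rewards that depend only on the state, the necessary condition of Section 5 becomes a characterization.

**Assumption 6.1.** *The reward $r=r(x)$ belongs to $C^3$, and its critical points, if any, are isolated.*

Put $H_0(x,p)=\max_ub(x,u)\cdot p$ and $\mathcal H\varphi=\max_uL^u\varphi$. Call $f$ *greedy* if $L^fr=\mathcal Hr$ a.e. Greedy policies exist by measurable selection. For $n\ge2$, the set $D=\{\nabla r\ne0\}$ is connected and dense. One part of the next theorem uses the interior ball condition
$$H_0(x,p)-\kappa|p|\ \text{ is convex in $p$, for some $\kappa>0$ and all $x$.} \tag{6.1}$$
It says that the convex hull of $b(x,U)$ is the sum of a convex set and a ball of radius $\kappa$. For $n\ge2$ it implies Assumption 5.1.

**Theorem 6.1.** *Under Assumptions 5.1 and 6.1, the following are equivalent for $f\in\mathbb F$.*

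(i) *$f$ is strong Blackwell optimal.*

(ii) *For every $x$ and $t$, $f$ maximizes $\mathrm E_xr(x(t))$ among all admissible controls.*

(iii) *$f$ is greedy, and either $\mathcal Hr$ is an affine function of $r$, or both $\Gamma(r)$ and $\mathcal Hr$ are functions of $r$ on $D$.*

*If $r$ and $a$ are real analytic, these are also equivalent to*

(iv) *$f$ is $\alpha$-optimal for three distinct values of $\alpha$.*

*If $r$ and $a$ are real analytic and (6.1) holds, they are also equivalent to*

(v) *$f$ is strong 3-discount optimal.*

*In the last setting, if* (iii) *fails, then for every $x$*
$$\liminf_{\alpha\downarrow0}\alpha^{-3}[V_\alpha^*(x)-V_\alpha(x,f)]>0. \tag{6.2}$$

Condition (iii) can be checked by differentiating the data. The drift need not be analytic in any part of the theorem. The proof uses three lemmas, in which Assumptions 5.1 and 6.1 are in force.

**Lemma 6.1.** *Let $\varphi\in\mathcal W$, $\alpha\ge0$, and $g\in\mathbb R$ satisfy*
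$$(\alpha-L^f)\varphi=r-g,\qquad L^f\varphi=\mathcal H\varphi\qquad\text{a.e.} \tag{6.3}$$
*Then $\varphi\in C^2$ and $\nabla\varphi\ne0$ a.e. Moreover,* (iii) *holds in each of the following cases:*

(a) *$\varphi$ is an affine function of $r$;*

(b) *$\nabla\varphi$ and $\nabla\Gamma(r)$ are a.e. parallel to $\nabla r$.*

*Proof.* Schauder theory gives $\varphi\in C^2$. Almost everywhere on $\{\nabla\varphi=0\}$ we have $\nabla^2\varphi=0$, hence $r-g=\alpha\varphi$, and hence $\nabla r=0$. So this set is null.

We next show that, in case (b), the level sets of $r$ in $D$ are connected. Call their components *leaves*; $\Gamma(r)$ is constant on each leaf. The locally Lipschitz field $X=a\nabla r/(2\Gamma(r))$ satisfies
$$X\cdot\nabla r=1,\qquad |X|\le C(1+|x|)\,\Gamma(r)^{-1/2}.$$
Let $\theta_t$ be its flow in $D$. Fix a leaf $S$ and a time $T$. Suppose that the relatively open set of $y\in S$ whose trajectories exist up to $T$ is nonempty, and let $S'$ be one of its components. For each $t$ between $0$ and $T$, the value $\Gamma(r)(\theta_ty)$ is independent of $y\in S'$. By the bound on $X$, trajectories from a bounded part of $S'$ stay in a compact subset of $D$. Hence $S'$ is also closed in $S$, and $S'=S$.

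Thus $\theta_T$ maps $S$ into a leaf and, by reversing time, onto it. The union of all the leaves $\theta_t(S)$ is open and has at most one leaf at each level. Such unions partition the connected set $D$, so there is only one. This proves the assertion.

In both cases we can now write $\varphi=\Phi(r)$ on $D$, with $\Phi\in C^2(I)$ and $I=r(D)$ an open interval. In case (b), $\Gamma(r)=A(r)$ on $D$, with $A$ positive and continuous, so $I$ contains no critical value. Equation (6.3) becomes
$$\Phi''(r)\Gamma(r)+\Phi'(r)L^fr=q(r),\qquad q(s)=\alpha\Phi(s)-s+g. \tag{6.4}$$

We claim that $\Phi'\ge0$. Otherwise let $(s_1,s_2)$ be a component of $\{\Phi'<0\}$. Let $\psi=\varphi$ on $G=\{s_1<r<s_2\}$, and extend $\psi$ continuously, by constants on $\{r<s_1\}$ and $\{r>s_2\}$. Since $\Phi'$ vanishes at any endpoint $s_i\in I$, we have $\psi\in\mathcal W$ and $L^f\psi=q(r)1_G$ a.e.

Both $\Phi$ and $q$ decrease strictly on $(s_1,s_2)$. Choose $s_0$ there with $q(s_0)\ne0$. If $q(s_0)>0$, then $L^f\psi\ge0$ on $\{\psi>\Phi(s_0)\}$. Let $\vartheta$ be a convex, Lipschitz, $C^2$ function that vanishes on $(-\infty,\Phi(s_0)]$ and is positive elsewhere. Then $v=\vartheta(\psi)\in\mathcal W$ is nonconstant and $L^fv\ge0$. But $v\le P^f_tv\to\mu_f(v)$ forces $v$ to be constant, since $\mu_f$ has full support. If $q(s_0)<0$, the same argument applies to $-\psi$. This proves the claim.

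Since $\nabla\varphi\ne0$ a.e., we have $\Phi'(r)>0$ a.e. So $f$ is greedy, and (6.4) holds a.e. with $\mathcal Hr$ in place of $L^fr$. In case (a), $\mathcal Hr$ is therefore affine in $r$. In case (b), it is constant on each level at which $\Phi'>0$ and, by continuity, on every level in $D$. ∎

**Lemma 6.2.** *Let $r$ and $a$ be analytic. Let $\varphi_0,\varphi_1,\varphi_2\in\mathcal W$ have pairwise parallel gradients. Suppose that $L^f\varphi_0=\mathcal H\varphi_0$ a.e., and that*
$$(\alpha_j-L^f)\varphi_j=\varphi_{j-1}\quad(j=0,1,2),\qquad\varphi_{-1}=r-g,$$
*for some $\alpha_j\ge0$ and $g\in\mathbb R$. Then* (iii) *holds.*

*Proof.* By Lemma 6.1, $\varphi_0\in C^2$, and $O=D\cap\{\nabla\varphi_0\ne0\}$ is open and dense. Almost everywhere on $O$,
$$b_f\cdot\nabla\varphi_j=\frac{\nabla\varphi_j\cdot\nabla\varphi_0}{|\nabla\varphi_0|^2}\,H_0(\cdot,\nabla\varphi_0).$$
The right side is locally Hölder, so $\varphi_j\in C^2(O)$. In any chart for $\varphi_0$ contained in $O$, write $\varphi_j=\Phi_j(\varphi_0)$. Then
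$$\Phi_j''\,\Gamma(\varphi_0)+\Phi_j'\,\mathcal H\varphi_0=\alpha_j\Phi_j-\Phi_{j-1},\qquad j=1,2. \tag{6.5}$$

Suppose first that the determinant $\Phi_1''\Phi_2'-\Phi_2''\Phi_1'$ is nonzero at some level. Near that level, (6.5) expresses $\Gamma(\varphi_0)$ and $\mathcal H\varphi_0$ as functions of $\varphi_0$. Then $r=g+\alpha_0\varphi_0-\mathcal H\varphi_0$ is also a function of $\varphi_0$. As $\nabla r\ne0$, we obtain a ball on which

(A) $\varphi_0$ and $\Gamma(r)$ are functions of $r$.

Suppose instead that the determinant vanishes throughout the chart. The function $\varphi_2$ is not constant there, since otherwise $\varphi_1$ and $\varphi_0$ would be constant. On a ball where $\Phi_2'\ne0$, the function $\varphi_1$ is affine in $\varphi_2$. On this ball $L^f$ preserves $\operatorname{span}\{1,\varphi_2\}$, so this space also contains $\varphi_0$ and $r$. We obtain a ball on which

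(B) $\varphi_0$ is affine in $r$.

Every nonempty open set thus contains a ball of type (A) or (B). By continuity, $\nabla\varphi_0$ is everywhere parallel to $\nabla r$. If some ball is of type (A), analyticity shows that $\nabla\Gamma(r)$ is everywhere parallel to $\nabla r$, and Lemma 6.1(b) applies.

Otherwise the balls of type (B) have dense union. In each chart for $r$ we have $\varphi_0=\Phi(r)$, where $\Phi\in C^2$ and $\Phi''=0$ on a dense set. So $\Phi$ is affine. Since $D$ is connected and dense, $\varphi_0$ is affine in $r$ on $\mathbb R^n$, and Lemma 6.1(a) applies. ∎

**Lemma 6.3.** *Assume (6.1), and suppose that (6.2) fails at some point $x_0$. Then the Laurent coefficients $\varphi_0,\varphi_1,\varphi_2$ of Lemma 3.1(c) have pairwise parallel gradients, and $L^f\varphi_0=\mathcal H\varphi_0$ a.e.*

*Proof.* If $f'\in\mathbb F$ agrees with $f$ outside a bounded set, then
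$$V_\alpha^*-V_\alpha\ge V_\alpha(\cdot,f')-V_\alpha=R^{f'}_\alpha\big[(b_{f'}-b_f)\cdot\nabla V_\alpha\big]. \tag{6.6}$$
Also, locally uniformly,
$$\nabla V_\alpha=\nabla\varphi_0-\alpha\nabla\varphi_1+\alpha^2\nabla\varphi_2+O(\alpha^3). \tag{6.7}$$
Suppose that $\mathcal H\varphi_0-L^f\varphi_0\ge\varepsilon>0$ on a bounded set $E$ of positive measure. Let $f'$ maximize $b\cdot\nabla\varphi_0$ on $E$ and equal $f$ elsewhere. For small $\alpha$, the right side of (6.6) at $x_0$ is at least $\frac\varepsilon2R_1^{f'}1_E(x_0)>0$. This gives (6.2) at $x_0$, a contradiction. So $L^f\varphi_0=\mathcal H\varphi_0$ a.e.

Let $u$ maximize $b(x,u)\cdot p_0$, where $p_0\ne0$. Then $b(x,u)-\kappa p_0/|p_0|$ is a subgradient at $p_0$ of the homogeneous convex function in (6.1). Hence
$$H_0(x,p)-b(x,u)\cdot p\ge\kappa\big(|p|-p\cdot p_0/|p_0|\big)\qquad\text{for all }p. \tag{6.8}$$
Suppose that $j\in\{1,2\}$ is the least index for which $\nabla\varphi_j$ is somewhere not parallel to $\nabla\varphi_0$. By (6.7), on a small ball $E$ the angle between $\nabla V_\alpha$ and $\nabla\varphi_0$ is at least $c_1\alpha^j$ for small $\alpha$. By (6.8),
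$$H_0(\cdot,\nabla V_\alpha)-b_f\cdot\nabla V_\alpha\ge c_2\alpha^{2j}\qquad\text{a.e. on }E.$$
Let $f'$ maximize $b\cdot\nabla V_\alpha$ on $E$ and equal $f$ elsewhere. By (6.6) and Lemma 3.3, $V^*_\alpha(x_0)-V_\alpha(x_0)\ge c_3\alpha^{2j-1}$. This again gives (6.2) at $x_0$.

So $\nabla\varphi_1$ and $\nabla\varphi_2$ are parallel to $\nabla\varphi_0$. The latter is nonzero on a dense set by Lemma 6.1, so they are also parallel to each other. ∎

*Proof of Theorem 6.1.* Integration in $t$ shows that (ii) implies (i), (iv), and (v).

(i) ⇒ (iii). Apply Lemma 6.1 to $\varphi=V_\alpha$, with $\alpha\in J$ and $g=0$. In case (E) of Theorem 5.1, $\varphi$ is affine in $r$. In case (I), the set $\Omega\supset\{\nabla\varphi\ne0\}$ has full measure. Locally on it, $\varphi$, $r$, and $\Gamma(r)$ are functions of $\rho$, so Lemma 6.1(b) applies.

(iii) ⇒ (ii). Suppose that $\mathcal Hr=k-\lambda r$ for constants $k,\lambda$. Then
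$$e^{\lambda t}r(x(t))-k\int_0^te^{\lambda s}\,ds$$
is a supermartingale under every control, and a martingale under $f$. This gives (ii).

Suppose instead that $\Gamma(r)=A(r)$ and $\mathcal Hr=M(r)$ on $D$. Here we follow the comparison method of [10]. The functions $A>0$ and $M$ are locally Lipschitz on $I=r(D)$.

A controlled process started in $D$ never leaves $D$. Indeed, take coordinates in which a given critical point is $0$ and $a(0)$ is the identity. For large $C$, the function $-\log|x|-C|x|$ is a supersolution for every $L^u$ in a punctured neighborhood of $0$, and it tends to $+\infty$ at $0$.

For $x\in D$, the process $Y(t)=r(x(t))$ therefore satisfies
$$dY=L^{u(t)}r(x(t))\,dt+\sqrt{2A(Y)}\,dW,\qquad L^{u(t)}r(x(t))\le M(Y),$$
for a scalar Brownian motion $W$. Let $\bar Y$ solve $d\bar Y=M(\bar Y)\,dt+\sqrt{2A(\bar Y)}\,dW$ with $\bar Y(0)=r(x)$. Under $f$, the process $Y$ solves this same equation and stays in $I$. By uniqueness in law, $\bar Y$ stays in $I$ and $\mathrm E\bar Y(t)=P_t^fr(x)$. The comparison theorem for scalar equations with locally Lipschitz coefficients gives $Y\le\bar Y$. This proves (ii) for $x\in D$. For a critical initial state, keep the control process fixed and use continuity of both expected rewards in the initial state.

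(iv) ⇒ (iii). Let the rates be $\alpha_0,\alpha_1,\alpha_2$. A common maximizer at the vectors $\nabla V_{\alpha_j}(x)$ is also a maximizer at $p=0$, because $r$ does not depend on $u$. By Assumption 5.1 these vectors lie on a line through $0$. Put $\varphi_{-1}=r$ and $\varphi_j=R^f_{\alpha_j}\varphi_{j-1}$. By the resolvent identity, $\varphi_0,\varphi_1,\varphi_2$ are linear combinations of the $V_{\alpha_j}$. So Lemma 6.2 applies.

Finally, if (6.2) fails at some point, Lemmas 6.3 and 6.2, with all $\alpha_j=0$, give (iii). This proves the last assertion, and also (v) ⇒ (iii). ∎

For a reward with a peak and the identity diffusion matrix, only radial problems of the kind solved in [10] remain.

**Corollary 6.1.** *Let Assumptions 5.1 and 6.1 hold. Let $a$ be the identity, and let $r$ have a local maximum at $0$. A strong Blackwell optimal policy exists if and only if both $r(x)$ and $\min_ub(x,u)\cdot x$ depend only on $|x|$.*

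*Proof.* If $r=R(|x|)$, then $R'<0$ on $(0,\infty)$, because critical points are isolated. Moreover,
$$\mathcal Hr=\tfrac12\Delta r+\frac{R'(|x|)}{|x|}\min_ub(x,u)\cdot x .$$
For radial $r$ the corollary thus follows from (iii). It remains to show that $r$ is radial whenever a strong Blackwell optimal $f$ exists.

We first exclude (E). In that case, since $f$ is greedy,
$$\tfrac12\Delta r+H_0(x,\nabla r)=-\lambda(r-g),\qquad\lambda>0.$$
So $H_0(x,\nabla r(x))$ is $C^1$. It equals $H_0(0,Qx)+o(|x|)$, where $Q=\nabla^2r(0)$. Hence $H_0(0,Qx)$ is linear in $x$.

If $Q\ne0$, then $b(0,u)\cdot p$ is independent of $u$ for some $p\ne0$. For any $q$ not parallel to $p$, the points $0,p,q$ have a common maximizer. This contradicts Assumption 5.1. So $Q=0$, and therefore $r(0)=g$. Near $0$ we then have $g-r\ge0$ and $L^f(g-r)\le0$. The strong maximum principle makes $r$ constant near $0$, a contradiction.

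By Theorem 5.1, $r$ is therefore a function of a linear form or of the distance to an affine subspace. By symmetry, the level set of that function through $0$ consists of critical points of $r$. It must be $\{0\}$, so $r$ is radial. ∎

For instance, consider $dx=(u-x)\,dt+dB$ in the plane, with $|u|\le1$ and $r=-x_1^2-2x_2^2$. No stationary policy is optimal for three discount rates. Every stationary policy, including one that is Blackwell optimal in the weaker sense of [11], satisfies (6.2).

## 7. Examples

The first two examples share a construction. Let $n=2$, let $\sigma$ be $\sqrt2$ times the identity, and let $U$ be the closed unit disc. Given $\rho$ with $\partial_1\rho>0$ and a function $G$, put $b(x,u)=(b_1(x),-x_2)+u$, where
$$b_1=\frac{-G(\rho)-\Delta\rho-|\nabla\rho|+x_2\,\partial_2\rho}{\partial_1\rho}.$$
The policy $f=\nabla\rho/|\nabla\rho|$ satisfies $L^f\rho=\mathcal H\rho=-G(\rho)$. It is $\alpha$-optimal whenever $V_\alpha(\cdot,f)$ is an increasing function of $\rho$. In both examples $b+x$ is bounded and Lipschitz, and $r$ has linear growth. So Assumption 2.1 holds with $w=1+|x|^2$. Condition (6.1) holds with $\kappa=1$.

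**Example 7.1.** (*The number three is sharp in* (iv) *and* (v).) Let $\eta=\varepsilon\arctan$, with $\varepsilon>0$ small. Take $\rho=x_1+\eta(x_2)$ and $G(s)=s+\eta(s)$. For $\beta,\gamma\ge0$, define
$$r=(\beta-L^f)(\gamma-L^f)\rho=\beta\gamma\rho+(\beta+\gamma+G'(\rho))G(\rho)-G''(\rho)\big(1+\eta'(x_2)^2\big).$$
This reward is analytic and $\partial_1r\ge1-O(\varepsilon)$, so all the hypotheses of Theorem 6.1 hold. Because of the last term, $\nabla r$ is not parallel to $\nabla\rho$ on an open set. Thus $f$ is not greedy, and hence not strong Blackwell optimal.

If $\beta$ and $\gamma$ are positive and distinct, then $V_\beta=\gamma\rho+G(\rho)$ and $V_\gamma=\beta\rho+G(\rho)$. So $f$ is optimal for these two prescribed rates.

If $\beta=\gamma=0$, two applications of the identity $R_\alpha^f(-L^f)\varphi=\varphi-\alpha R^f_\alpha\varphi$ give
$$V_\alpha=G(\rho)-\alpha\rho+\alpha^2R^f_\alpha\rho .$$
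The field $b_f+x$ has Lipschitz constant $O(\varepsilon)$. Solutions driven by the same noise therefore approach each other at rate at least $1/2$, and $\nabla R_\alpha^f\rho$ is bounded uniformly in $x$ and $\alpha$. For $\alpha\le1/2$ it follows that
$$|\nabla V_\alpha|-f\cdot\nabla V_\alpha\le C\alpha^4 .$$
Hence $V_\alpha+C\alpha^3$ is a supersolution of (2.4), and $V_\alpha^*-V_\alpha\le C\alpha^3$. So $f$ is strong 2-discount optimal, and the exponent in (6.2) is attained.

With the same $\rho$, but with $G(s)=s$ and $r=\rho$, we have $\mathcal Hr=-r$, although $\Gamma(r)$ is not a function of $r$. So the eigenfunction alternative cannot be omitted.

**Example 7.2.** (*Analyticity cannot be replaced by smoothness in* (iv).) Take $G(s)=s$ and $\rho=x_1+\zeta$, where $\zeta\ne0$ is smooth, small in $C^1$, and supported in the unit disc. Fix distinct rates $\alpha_1,\dots,\alpha_N$ and a nonzero $\chi\in C_c^\infty(2,3)$. Put
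$$r=\prod_{i=1}^N(\alpha_i-L^f)\,\big(\rho+\delta\chi(\rho)\big).$$
On the support of $\chi(\rho)$ we have $\rho=x_1$. So $r$ and all the $V_{\alpha_i}$ are functions of $\rho$, with positive derivatives if $\delta>0$ is small. Hence $f$ is optimal for all $N$ rates.

Nevertheless, (iii) fails. Every level set of $\rho$ contains points with $|\nabla\rho|=1$, but $|\nabla\rho|\not\equiv1$. So $\Gamma(r)$ is not a function of $r$. Also $r=C\rho+\delta\tilde\chi(\rho)$, with $\tilde\chi\ne0$ compactly supported. If $\mathcal Hr$ were affine in $r$, it would equal $-r$. Then $\tilde\chi''-s\tilde\chi'+\tilde\chi=0$, which is impossible.

**Example 7.3.** (*The linear system of* [11].) In the stable case, affine changes of the state and the control and a rescaling of time turn the example of [11, Section 6] into
$$dx(t)=(-x(t)+\kappa u(t))\,dt+\sqrt2\,dB(t),\qquad u(t)\in[-1,1],\quad\kappa>0. \tag{7.1}$$
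This scalar problem is outside the scope of Sections 5 and 6, but symmetry is again decisive.

**Proposition 7.1.** *Let $r=r(x)$ be concave and of polynomial growth. System (7.1) has a strong Blackwell optimal policy if and only if $r$ is monotone or even.*

*Proof.* The dynamics are linear and $U$ is convex, so $V_\alpha^*$ is concave. It is monotone, or even, when $r$ is. A constant policy, or the policy $-\operatorname{sign}x$, is then optimal for every $\alpha$.

Conversely, let $f$ be strong Blackwell optimal, and suppose that $r$ is not monotone. Then $r$ and $V_\alpha^*$ tend to $-\infty$ at both ends. By Lemma 3.2, $V'_\alpha V_\beta'\ge0$ for $\alpha,\beta\in J$. The compact intervals $\{V_\alpha'=0\}$ therefore meet pairwise, and so have a common point $\theta$. On the half-line $\pm(x-\theta)>0$,
$$\alpha V_\alpha-V_\alpha''+(x\pm\kappa)V_\alpha'=r,\qquad V_\alpha'(\theta)=0 .$$

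These Neumann problems are self-adjoint for the corresponding Gaussian weights. They have simple eigenvalues $0=\lambda_0^\pm<\lambda_1^\pm<\cdots$, and complete orthonormal systems of eigenfunctions $e_j^\pm$ with $e_j^\pm(\theta)\ne0$. The two meromorphic functions
$$\sum_{j\ge0}\frac{\langle r,e_j^\pm\rangle\,e_j^\pm(\theta)}{\alpha+\lambda_j^\pm} \tag{7.2}$$
both equal $V_\alpha(\theta)$ on $J$, so they coincide.

Differentiating the eigenvalue equation identifies $(e_1^\pm)'$, in the variable $y=\kappa\pm x$, with the principal Dirichlet eigenfunction of $-\partial_y^2+y\partial_y$ on $(\kappa\pm\theta,\infty)$. Its eigenvalue is $\lambda_1^\pm-1$. In particular $e_1^\pm$ is strictly monotone, and it has mean zero. Since $V_\alpha$ is monotone and nonconstant on each half-line,
$$\langle r,e_1^\pm\rangle=(\alpha+\lambda_1^\pm)\langle V_\alpha,e_1^\pm\rangle\ne0 .$$
Comparing the first nonzero poles in (7.2) gives $\lambda_1^+=\lambda_1^-$. The principal Dirichlet eigenvalue is strictly monotone in the domain, so $\theta=0$. The two problems are then mirror images, and equality of all residues in (7.2) shows that $r$ is even. ∎

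Now take two independent copies of (7.1), with $U=[-1,1]^2$ and $r=-x_1^2-2x_2^2$. This problem has a strong Blackwell optimal policy, although $r$ is not radial. After rescaling the state, it shows that the condition on triangles cannot be dropped from Corollary 6.1.

## 8. Concluding remarks

In finite models, strong Blackwell optimal policies always exist, and they need not be optimal for large discount rates. For the diffusions of Section 6, they exist only in the two cases of Theorem 6.1(iii), and they are then greedy and optimal for every rate and every horizon. Together with the obstructions of Section 4, this shows that a general existence theory for diffusions has to use a weaker definition, such as the one in [11].

We have not classified multidimensional systems that violate Assumption 5.1, such as those with finitely many actions. Only the necessary conditions of Section 4 apply to them, and the last example shows that a classification would have to allow products. Controlled or degenerate diffusion matrices are also outside the scope of our proofs.

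## References

[1] Arapostathis, A., Borkar, V. S. and Ghosh, M. K. (2012). *Ergodic Control of Diffusion Processes*. Cambridge University Press.

[2] Beneš, V. E. (1974). Girsanov functionals and optimal bang-bang laws for final value stochastic control. *Stoch. Process. Appl.* **2,** 127–140.

[3] Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33,** 719–726.

[4] Cecil, T. E. and Ryan, P. J. (2015). *Geometry of Hypersurfaces*. Springer, New York.

[5] Dekker, R. and Hordijk, A. (1988). Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards. *Math. Operat. Res.* **13,** 395–420.

[6] Escauriaza, L., Fernández, F. J. and Vessella, S. (2006). Doubling properties of caloric functions. *Appl. Anal.* **85,** 205–223.

[7] Gilbarg, D. and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Springer, Berlin.

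[8] Grand-Clément, J., Petrik, M. and Vieille, N. (2023). Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. Preprint, arXiv:2312.03618.

[9] Hordijk, A. and Yushkevich, A. A. (2002). Blackwell optimality. In *Handbook of Markov Decision Processes*, eds E. A. Feinberg and A. Shwartz, Kluwer, Boston, MA, pp. 231–267.

[10] Ikeda, N. and Watanabe, S. (1977). A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.* **14,** 619–633.

[11] Jasso-Fuentes, H. and Hernández-Lerma, O. (2009). Blackwell optimality for controlled diffusion processes. *J. Appl. Prob.* **46,** 372–391.

[12] Jasso-Fuentes, H. and Hernández-Lerma, O. (2009). Ergodic control, bias, and sensitive discount optimality for Markov diffusion processes. *Stoch. Anal. Appl.* **27,** 363–385.

[13] Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer, New York.

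[14] Magnanini, R. and Marini, M. (2016). The Matzoh ball soup problem: a complete characterization. *Nonlinear Anal.* **131,** 170–181.

[15] Maitra, A. (1965). Dynamic programming for countable state systems. *Sankhyā A* **27,** 241–248.

[16] Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes. III. Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Prob.* **25,** 518–548.

[17] Phelps, R. R. (1993). *Convex Functions, Monotone Operators and Differentiability*, 2nd edn. Springer, Berlin.

[18] Puterman, M. L. (1974). Sensitive discount optimality in controlled one-dimensional diffusions. *Ann. Prob.* **2,** 408–419.

[19] Sakaguchi, S. (1999). When are the spatial level surfaces of solutions of diffusion equations invariant with respect to the time variable? *J. Anal. Math.* **78,** 219–243.

[20] Veinott, A. F. Jr. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40,** 1635–1660.

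[21] Wang, Q. M. (1987). Isoparametric functions on Riemannian manifolds. I. *Math. Ann.* **277,** 639–646.
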